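# A Sharp Computational Threshold for Riemannian Fixed-rank Matrix Optimization under Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedded and quotient geometries of fixed-rank matrices are known to share their stationary points, and the gradient in one determines the gradient in the others. In this paper, we determine how ill-conditioned a problem can be before no choice of geometry or algorithm solves it efficiently. Consider a black-box objective with condition number $\kappa$ whose unconstrained minimizer has rank $r_\star$, and search over general or positive semidefinite matrices of rank $r=\rho r_\star$ (in the latter case the minimizer is positive semidefinite). Let $p$ be the smaller matrix dimension. For fixed $\kappa$ and $\rho$, the threshold is
$$\kappa_c(\rho)=\cot^2\big(\tfrac14\arcsin\rho^{-1/2}\big).$$
Below it, $O(p\log(1/\varepsilon))$ function values and Riemannian gradients suffice in any geometry, given a bound on the norm of the minimizer. Above it, for large $r$ and $p\ge2r$, every randomized algorithm needs $\exp(\Omega(r^2))$ queries at matrices of rank at most $r$, even if it receives all Euclidean derivatives. In particular, exact parameterization is tractable for $\kappa<3+2\sqrt2$, although spurious second-order stationary points appear at $\kappa=3$. We also prove that the normal component of the gradient, which every geometry discards, can be worth an exponential factor. For a sufficiently large constant $\kappa$, a rank-one problem requires $\exp(\Omega(p))$ Riemannian queries on the rank-one manifold, but only $O(\log(1/\varepsilon))$ queries that return Euclidean gradients.

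## 1 Introduction

A Riemannian method for low-rank matrices begins with the choice of a geometry. One can use the embedded submanifold [Van13], or one of several quotient manifolds, each with many possible metrics. We consider the two standard problems
$$\text{PSD case:}\ \min_{X\in\mathbb R^{p\times p},\ X\succeq0,\ \operatorname{rank}X=r}f(X),\qquad\text{general case:}\ \min_{X\in\mathbb R^{p_1\times p_2},\ \operatorname{rank}X=r}f(X).\tag{1}$$
Luo, Li and Zhang [LLZ21a] compared the embedded geometry with five quotient geometries for (1). They proved that first-order stationary points, second-order stationary points (SOSPs) and strict saddles correspond, and that the Riemannian gradients determine each other at every point. They left open how one should choose a geometry for a given problem.

Their results have two consequences. First, changing the geometry never removes a spurious SOSP. Second, all geometries give an algorithm the same first-order information. It therefore makes sense to ask about all geometries and all algorithms at once: *which problems can be solved efficiently from Riemannian information, and is anything lost by using only that information?*

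We answer these questions for objectives of condition number $\kappa$ whose gradient vanishes, or nearly vanishes, at a target $X_\star$ of rank at most $r_\star\le r$. Write $p=\min\{p_1,p_2\}$.

**Theorem 1 (Informal results).** *Fix $\kappa$ and $\rho=r/r_\star$. The following statements hold in both cases of (1).*

- *If $\kappa<\kappa_c(\rho)$, a deterministic algorithm finds $X_\star$ from $O(p\log(1/\varepsilon))$ function values and Riemannian gradients, in any geometry. Here $\varepsilon$ is the accuracy relative to a known bound on $\|X_\star\|$.*
- *If $\kappa>\kappa_c(\rho)$, $r$ is large and $p\ge2r$, every algorithm that queries $f$ at matrices of rank at most $r$ needs $\exp(\Omega(r^2))$ queries.*
- *For every $\kappa$, $\exp(O(r_\star^2))\log(1/\varepsilon)$ function values and Euclidean gradients suffice. If $r>r_\star$, Riemannian gradients suffice at the cost of a factor $p$. If $r=r_\star$, and $\kappa$ and $p-r$ exceed an absolute constant, every Riemannian algorithm needs $\exp(\Omega(p-r))$ queries.*

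Precise statements are in Theorems 2–4. The upper bounds need only a restricted version of the conditioning assumption. Table 1 compares the threshold with the landscape guarantee of [Zha22].

| $\rho=r/r_\star$ | 1 | 2 | 4 | 10 | large |
|---|---|---|---|---|---|
| No spurious SOSP if $\kappa$ is below (PSD case) | 3 | 3.83 | 5 | 7.32 | $1+2\sqrt\rho$ |
| Threshold $\kappa_c(\rho)$ for all algorithms | 5.83 | 25.3 | 57.7 | 154 | $\sim16\rho$ |

*Table 1: The landscape guarantee and the computational threshold.*

### 1.1 Related Literature

First, many global guarantees for (1) come from its landscape. For strongly convex objectives in the PSD case, R. Y. Zhang [Zha22] proved that the factorized problem has no spurious SOSP when $r>\frac14(\kappa-1)^2r_\star$. For $r=r_\star$, he gave a counterexample at $\kappa=3$. By [LLZ21b, LLZ21a], its spurious point is an SOSP under the embedded and quotient geometries too. Such counterexamples do not show that a problem is hard, and Theorem 2 shows that the class remains tractable beyond them.

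Second, projected gradient descent [JMD10] uses Euclidean gradients at low-rank points. Its fixed points are related to SOSPs in [HLB20]. Truncation can increase the distance to the target by the golden ratio [Hac16, SL18], so the contraction argument at $r=r_\star$ reaches $\kappa<2+\sqrt5\approx4.24$. Optimality within classes of thresholding or projection methods is studied in [LB20, TAG24]. Rank or sparsity ratios of order $\kappa$ are known to suffice [LB20, AS22]. These last two works bound the objective value without assuming that $\nabla f(X_\star)$ is small, a setting that we do not treat. Our contribution is the exact threshold, its attainment with Riemannian information only, and a converse for all algorithms.

Third, $\kappa=3+2\sqrt2$ corresponds to the isometry constant $1/\sqrt2$. This is also the sharp constant of order $2r$ for nuclear norm and $\ell_1$ minimization with linear measurements [CZ14, DG09]. See [Zha26] for rank-restricted estimators. Those results concern the correctness of particular estimators for quadratic losses. Ours concern the query complexity of general losses. The flat spectrum in our first lower bound resembles the extremal examples of [CZ14, DG09].

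Finally, the distinction between methods that use only the restriction of $f$ to low-rank matrices and methods that use more is discussed in [LKB23]. Theorem 4 separates them exponentially. Hiding a randomly placed solution from an oracle is a classical technique [NY83, FMV11]. We combine it with the sharp extension theorem of Wells [Wel73].

### 1.2 Organization of the Paper

Section 2 defines the model and states the main theorems. Section 3 describes a procedure common to the upper bounds. Sections 4 and 5 treat overparameterization and exact parameterization, respectively. Section 6 proves the lower bounds, and Section 7 concludes. Two cited theorems and an elementary lemma are collected in Appendix A.

### 1.3 Notation and Preliminaries

Throughout, $1\le r_\star\le r<p$ and $[k]=\{1,\dots,k\}$. The feasible manifold in (1) is $\mathcal M$, and its closure is $\overline{\mathcal M}$. In the PSD case we assume $f(X)=f(X^\top)$, as in [LLZ21a].

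The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We write $[A]_k$ for a rank-$k$ truncated singular value decomposition (SVD), and set $\|A\|_{(k)}=\|[A]_k\|$. Thus $|\langle A,B\rangle|\le\|A\|_{(k)}\|B\|$ whenever $\operatorname{rank}B\le k$.

Let $\Pi_k(A)$ be a nearest point to $A$ among the elements of $\overline{\mathcal M}$ of rank at most $k$. For any such element $X$,
$$\|\Pi_k(A)-X\|\le2\|A-X\|.\tag{2}$$
The map $\mathcal S_\lambda$ replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$. For an index set $F$, the block of $A$ with rows and columns in $F$ is $A_{FF}$.

## 2 Query Complexity under Embedded and Quotient Geometries

After rescaling, an objective with condition number $\kappa$ satisfies
$$(1-\delta)\|B\|^2\le\nabla^2f(X)[B,B]\le(1+\delta)\|B\|^2,\qquad\delta=\frac{\kappa-1}{\kappa+1}.\tag{3}$$
We call $f$ *globally $\delta$-conditioned* if (3) holds for all $X$ and $B$. We call a $C^1$ function *$(\delta,s)$-conditioned* if, for all $X,X'\in\overline{\mathcal M}$,
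$$\|\nabla f(X)-\nabla f(X')-(X-X')\|_{(s)}\le\delta\|X-X'\|,\tag{4}$$
$$\big|f(X)-f(X')-\langle\nabla f(X'),X-X'\rangle-\tfrac12\|X-X'\|^2\big|\le\tfrac\delta2\|X-X'\|^2.\tag{5}$$
By polarization and integration along segments, (4) and (5) hold as soon as (3) holds for $\operatorname{rank}X\le2r$ and $\operatorname{rank}B\le s+2r$. In these terms the threshold is
$$\delta_c(\rho)=\Big(\frac{1+\sqrt{1-1/\rho}}2\Big)^{1/2},\qquad\kappa_c=\frac{1+\delta_c}{1-\delta_c}.$$

A *Riemannian query* at $X\in\mathcal M$ returns $f(X)$ and the Riemannian gradient in a chosen geometry. In any known metric, the gradient and the differential determine each other. Explicit conversion formulas are given in [LLZ21a, Theorems 3–7]. We may therefore use the embedded gradient
$$\operatorname{grad}f(X)=\nabla f(X)-(I-P_U)\nabla f(X)(I-P_V),$$
where $P_U$ and $P_V$ project onto the column and row spaces of $X$.

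The lower bounds allow stronger queries. An *intrinsic query* at $X\in\overline{\mathcal M}$ returns the germ of $f|_{\overline{\mathcal M}}$ at $X$. This includes derivatives of all orders in every geometry and every factorization. An *ambient query* returns the germ of $f$, and hence all Euclidean derivatives.

**Assumption A($C$).** The function $f$ is $(\delta,s)$-conditioned with $s\ge Cr$. The target $X_\star\in\overline{\mathcal M}$ satisfies
$$\operatorname{rank}X_\star\le r_\star,\qquad\|X_\star\|\le R_0,\qquad\|\nabla f(X_\star)\|_{(s)}\le\varepsilon/C,$$
where $0<\varepsilon\le R_0/2$. The algorithm knows $\delta,s,r_\star,R_0$ and $\varepsilon$.

**Theorem 2 (Tractability below the threshold).** *Fix $\rho\ge1$ and $0\le\delta<\delta_c(\rho)$. There are a constant $C=C(\delta,\rho)$ and a deterministic algorithm with the following property. If $r\ge\rho r_\star$ and A($C$) holds, it returns $\widehat X\in\overline{\mathcal M}$ with $\|\widehat X-X_\star\|\le\varepsilon$ after at most $Cp\log(R_0/\varepsilon)$ Riemannian queries. Its number of arithmetic operations and SVDs is polynomial in $p_1$, $p_2$ and $\log(R_0/\varepsilon)$.*

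**Theorem 3 (Intractability above the threshold).** *Fix $\rho\ge1$ and $\delta_c(\rho)<\delta<1$. There is $c=c(\delta,\rho)>0$ such that the following holds whenever $r_\star\ge1/c$, $r_\star\le r\le\rho r_\star$ and $p\ge2\rho r_\star$.*

*For every randomized algorithm making at most $\exp(cr_\star^2)$ ambient queries in $\overline{\mathcal M}$, there are a globally $\delta$-conditioned $C^\infty$ function $f$ and a matrix $X_\star\in\overline{\mathcal M}$, of rank $r_\star$ and norm $\sqrt{r_\star}$, such that $\nabla f(X_\star)=0$ and the output satisfies*
$$\mathbb P\big(\|\widehat X-X_\star\|\ge c\|X_\star\|\big)\ge0.9.$$
*If $f$ is only required to be $(\delta,s)$-conditioned for every $s$, the same holds for ambient queries at matrices of arbitrary rank.*

**Theorem 4 (The value of the normal gradient).**

*(a) For every $\delta<1$ there is $C=C(\delta)$ such that, under A($C$), a deterministic algorithm finds $X_\star$ within $\varepsilon$ from $\exp(Cr_\star^2)\log(R_0/\varepsilon)$ evaluations of $(f,\nabla f)$ in $\overline{\mathcal M}$. If $r>r_\star$, then $p$ times as many Riemannian queries suffice.*

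*(b) There are absolute constants $\delta_0<1$ and $c>0$ with the following property. Let $r=r_\star$ and $p-r\ge1/c$. For every randomized algorithm making at most $\exp(c(p-r))$ intrinsic queries, there is a globally $\delta_0$-conditioned $C^\infty$ function whose unconstrained minimizer $X_\star$ lies in $\mathcal M$, has norm $\sqrt{r+3}$, and satisfies $\mathbb P(\|\widehat X-X_\star\|\ge1)\ge0.9$.*

## 3 A General Procedure for Locating the Target

We first observe that Riemannian queries reveal the Euclidean gradient on the boundary of $\mathcal M$.

**Lemma 1.** *Suppose (4) holds, $X\in\overline{\mathcal M}$ and $\operatorname{rank}X<r$. Then $p$ Riemannian queries determine $\nabla f(X)$ to any prescribed Frobenius accuracy.*

**Proof of Lemma 1.** By transposition, assume $p_2=p$. For each standard basis vector $e_i$, choose $X_i\in\mathcal M$ within distance $t$ of $X$ whose row space contains $e_i$. This is done by adding a small multiple of a partial isometry, or of a projector in the PSD case. Then $\operatorname{grad}f(X_i)e_i=\nabla f(X_i)e_i$. By (4), this vector is within $2t$ of $\nabla f(X)e_i$. The total error is at most $2t\sqrt p$. ∎

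Let $G(X)$ denote either $\nabla f(X)$ or an approximation within $\varepsilon/C$, symmetrized in the PSD case. Under A($C$), for $X\in\overline{\mathcal M}$,
$$-G(X)=X_\star-X+N,\qquad\|N\|_{(s)}\le\delta\|X_\star-X\|+\nu,\qquad\nu:=2\varepsilon/C.\tag{6}$$

### 3.1 Outline of the Procedure

- **Step 1: Keep an estimate off the manifold.** We store a matrix $A$, whose rank may exceed $r$, and measure progress by $Z=X_\star-A$.
- **Step 2: Find a direction correlated with $Z$.** We query $f$ at low-rank matrices built from $A$. This gives either one useful update or a list containing one.
- **Step 3: Select and restart.** When there is a list, we follow all its entries for a bounded number of steps and then compare function values.

The next lemma justifies Step 3. Set $\omega=(1-\delta)/20$.

**Lemma 2.** *Suppose A($C$) holds, $s\ge2r$ and $\nu\le\omega R$. If a finite list in $\overline{\mathcal M}$ contains a matrix within $\omega R$ of $X_\star$, then one Riemannian query per entry selects an entry within $R/2$ of $X_\star$.*

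**Proof of Lemma 2.** Move each entry by at most $\omega R$ into $\mathcal M$, and select the entry whose perturbation has the least value of $f$. Let $x$ be the distance from this perturbation to $X_\star$. By (5),
$$10\omega x^2-\nu x\le(2\omega R)^2+2\nu\omega R\le6\omega^2R^2.$$
If $x>0.4R$, the left side exceeds $1.2\omega R^2$, which is impossible since $\omega\le1/20$. The selected entry is therefore within $0.4R+\omega R\le R/2$ of $X_\star$. ∎

A *round* takes a matrix within $R\ge\varepsilon$ of $X_\star$, constructs such a list, and applies Lemma 2. Starting from $0$, we reach accuracy $\varepsilon$ in $\lceil\log_2(R_0/\varepsilon)\rceil$ rounds.

## 4 Upper Bounds in Overparameterized Fixed-rank Optimization

The threshold curve comes from the following inequality.

**Lemma 3.** *Let $r_\star\le k<p$ and $\beta=\sqrt{1-r_\star/k}$. For a matrix $A$, let $U,V$ contain its top $k$ singular vectors, and put*
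$$X=[A]_k,\qquad T=A-X,\qquad\alpha=\sigma_{k+1}(A),\qquad\Lambda=T-\beta\alpha UV^\top.$$
*If $\operatorname{rank}X_\star\le r_\star$ and $Z=X_\star-A$, then*
$$\tfrac{1+\beta}2\|X_\star-X\|^2\le\|Z\|^2+\langle\Lambda,Z\rangle,\qquad\|\Lambda\|\le\|Z\|.$$

**Proof of Lemma 3.** Put $t=1/(1-\beta)$ and $Y=T+\alpha UV^\top$. The top $k$ singular values of $A+(t-1)Y$ are at least $t\alpha$, and the remaining ones are those of $tT$. The Eckart–Young theorem gives
$$\|Z-(t-1)Y\|^2\ge t^2\big((k-r_\star)\alpha^2+\|T\|^2\big).$$
We have $\|Y\|^2=\|T\|^2+k\alpha^2$ and $(t-1)^2k=t^2(k-r_\star)$. Expanding and dividing by $2t$ yields
$$\tfrac{1-\beta}2\|Z\|^2-\beta\langle Y,Z\rangle\ge\tfrac{1+\beta}2\|T\|^2.$$
Add $\frac{1+\beta}2(\|Z\|^2+2\langle T,Z\rangle)$ to both sides. Since $X_\star-X=Z+T$ and $(1+\beta)T-\beta Y=\Lambda$, this proves the first claim. The second follows from $\|\Lambda\|^2=\|T\|^2+(k-r_\star)\alpha^2$ and Eckart–Young. ∎

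With the notation of Lemma 3, consider the iteration
$$A^+=\mathcal S_{\tau\lambda}\Big(A-\tau\big[G(X)+\tfrac12T+\tfrac12\beta\alpha UV^\top\big]\Big).\tag{7}$$
In the PSD case, $A$ is PSD and we project $A^+$ onto the PSD cone. This projection does not increase the distance to $X_\star$.

**Proposition 1 (Linear convergence).** *Let $r_\star\le k\le r$ and $\gamma=1-\delta^2/\delta_c(k/r_\star)^2>0$. Suppose (6) holds, $\|A-X_\star\|\le R$, $\nu\le\gamma R/16$ and $s\ge(144/\gamma)^2r_\star$. Then (7), with $\tau=\gamma/25$ and $\lambda=3R/\sqrt s$, satisfies*
$$\|A^+-X_\star\|\le(1-\gamma^2/200)R.$$

**Proof of Proposition 1.** Let $E=X_\star-X$, so $\|E\|\le2\|Z\|$. Split the matrix $N$ in (6) as $N_0+N_1+N_2$, where
$$N_0+N_1=[N]_s,\qquad\|N_0\|\le\delta\|E\|,\qquad\|N_1\|\le\nu.$$
Then $\|N_2\|_{\rm op}\le\|N\|_{(s)}/\sqrt s\le\lambda$. The bracket in (7) equals $-(B+N_1+N_2)$, where $B=Z+N_0+\Lambda/2$.

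Lemma 3 gives $\|B\|\le3.5\|Z\|$ and
$$\langle B,Z\rangle\ge\tfrac12\|Z\|^2+\tfrac12\delta_c(k/r_\star)^2\|E\|^2-\delta\|E\|\|Z\|\ge\tfrac\gamma2\|Z\|^2.$$
Hence $\|Z-\tau B\|^2\le(1-\tau\gamma+12.25\tau^2)\|Z\|^2\le(1-\tau\gamma/2)\|Z\|^2$. By Lemma 8,
$$\|A^+-X_\star\|\le(1-\tau\gamma/4)R+\tau\nu+3\tau\lambda\sqrt{r_\star}\le(1-\tau\gamma/8)R.\qquad∎$$

**Proof of Theorem 4(a).** Put $\gamma=(1-\delta)/5$ and $m=\lceil9/\gamma^2\rceil r_\star$. We describe one round, starting from a matrix of rank at most $r_\star$ within $R$ of $X_\star$. We build a tree rooted at this matrix, whose nodes have rank at most $m+r_\star$. In the PSD case all nodes are symmetric.

For a node $A$ at depth $j$, put $b=(1-\gamma)^jR$. Let $\mathcal P(Y)=P_UYP_V$, where $P_U,P_V$ project onto the column and row spaces of $A$. The range of $\mathcal P$ has dimension at most $(m+r_\star)^2$. In it, a cubic grid gives a $\gamma b$-net of the ball of radius $b$ about $A$, with $\exp(O_\delta(r_\star^2))$ points. For each net point $Y$, form
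$$X=\Pi_{r_\star}(Y),\qquad A^+=\mathcal S_\lambda(X-G(X)),\qquad\lambda=(\delta+3\gamma)b/\sqrt m.$$
Keep $A^+$ as a child if its rank is at most $m+r_\star$.

Suppose $\|A-X_\star\|\le b$, $\nu\le\gamma b$ and $s\ge m$. The matrix $\mathcal PX_\star$ belongs to $\overline{\mathcal M}$, has rank at most $r_\star$, and is within $b$ of both $A$ and $X_\star$. By (2), one of the matrices $X$ satisfies $\|X-X_\star\|\le(1+2\gamma)b$. For this $X$, (6) gives
$$X-G(X)=X_\star+N,\qquad\|N\|_{(m)}\le(\delta+3\gamma)b.$$
Thus $\sigma_{m+1}(N)\le\lambda$, so $A^+$ has rank at most $m+r_\star$ and is kept. Lemma 8 gives
$$\|A^+-X_\star\|\le(1+3\sqrt{r_\star/m})(\delta+3\gamma)b\le(1-\gamma)b.$$

At a depth depending only on $\delta$, some node is therefore within $\omega R/2$ of $X_\star$. All conditions on $\nu$ and $s$ hold up to that depth if $C$ is large. Apply $\Pi_{r_\star}$ to the nodes and use Lemma 2. A round costs $\exp(O_\delta(r_\star^2))$ evaluations. Gradients are needed only at rank at most $r_\star$, so Lemma 1 supplies them when $r>r_\star$. ∎

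**Proof of Theorem 2 for $\rho>1$.** Choose $\rho'\in(1,\rho)$ with $\delta<\delta_c(\rho')$.

If $r_\star\ge1/(\rho-\rho')$, then $k=r-1\ge\rho'r_\star$, so $\gamma$ in Proposition 1 is bounded below in terms of $\delta$ and $\rho$. Run (7) from $A=0$, using Lemma 1 for the gradients, until the bound $R$ is at most $\varepsilon/2$. Return $\Pi_r(A)$.

If $r_\star<1/(\rho-\rho')$, apply Theorem 4(a). Here $r>r_\star$, and the factor $\exp(Cr_\star^2)$ is bounded in terms of $\delta$ and $\rho$. ∎

## 5 Upper Bounds in Exactly Parameterized Fixed-rank Optimization

When $r=r_\star$, Riemannian queries do not provide the gradient used in (7). A query at rank $r$ misses the normal component. A query at rank $r-1$ sees it, but may be too far from the target. We show that one of three choices works, unless the SVD of $A$ already provides a useful direction. The choices are to keep the top $r$ singular components, to keep the top $r-1$, or to exchange a few components across position $r$.

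We need an Eckart–Young type inequality. A regularized Eckart–Young theorem plays a related role in [Zha22]. For $\theta>0$ and $x\ge0$, define the nondecreasing concave function
$$\varphi_\theta(x)=\theta^2-(\theta-x)_+^2.$$

**Lemma 4.** *Let $0\le\ell\le r$, and let $\begin{bmatrix}S&B_1\\B_2&M\end{bmatrix}$ have rank at most $r$, with $S$ square of order $r-\ell$. If $A_0$ is diagonal with all diagonal entries at least $\theta$, then*
$$\|S-A_0\|^2+\|B_1\|^2+\|B_2\|^2\ge\sum_{i>\ell}\varphi_\theta(\sigma_i(M)).$$

**Proof of Lemma 4.** First let $\ell=0$ and $m=\operatorname{rank}M$. Obtain $M'$ from $M$ by replacing each nonzero singular value $x$ with $\max\{x,\theta\}$. The matrix $A_0\oplus M'$ has $r+m$ singular values at least $\theta$. By Eckart–Young,
$$\|S-A_0\|^2+\|B_1\|^2+\|B_2\|^2+\sum_{i\le m}(\theta-\sigma_i(M))_+^2\ge m\theta^2,$$
which is the claim.

The case $\ell=r$ is trivial. For $0<\ell<r$, we may assume by continuity that $S$ is invertible, by perturbing the factors of a rank-$r$ factorization. Put $M_0=B_2S^{-1}B_1$. Replacing $M$ by $M_0$ gives a matrix of rank $r-\ell$, to which the first case applies. Since $\operatorname{rank}(M-M_0)\le\ell$, we have $\sigma_i(M_0)\ge\sigma_{i+\ell}(M)$. ∎

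Write $A=\sum_ia_iu_iv_i^\top$ with $a_1\ge a_2\ge\cdots\ge0$. For $K\subseteq[p]$, set
$$A_K=\sum_{i\in K}a_iu_iv_i^\top,\qquad T_K=A-A_K.$$
We call $K$ *admissible* in two cases.

- If $K=[r-1]$, we let $P_K$ be the identity.
- If $|K|=r$ and $a_i>0$ for $i\in K$, we let $P_K$ be the tangent projection at $A_K$. In the singular bases of $A$, it sets the $K^c\times K^c$ block to zero.

Given $Z=X_\star-A$, define the *margin*
$$\Delta_K=2\|P_KZ\|^2-\|Z\|^2-\|T_K\|^2.$$

**Proposition 2 (A bounded list of queries suffices).** *For every $\gamma\in(0,1/2]$ there are $c_0,C_0>0$ with the following property. From an SVD of $A$ one can construct a list $\mathcal K$ of admissible sets and a list $\mathcal B$ of matrices of rank at most $\operatorname{rank}A$, each of length at most $C_0$. For every $X_\star$ of rank at most $r$, at least one of the following holds.*

*(i) Some $B\in\mathcal B$ satisfies $\langle B,Z\rangle\ge c_0\|Z\|^2$ and $\|B\|\le2\|Z\|$.*

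*(ii) Some $K\in\mathcal K$ satisfies $\Delta_K\ge-\gamma\|Z\|^2$.*

**Proof of Proposition 2.** If $a_r=0$, then $K=[r-1]$ satisfies (ii). Otherwise rescale so that $a_r=1$, and work in the singular bases of $A$.

Let $\ell_0\ge4/\gamma$ be a large integer, chosen at the end in terms of $\gamma$. Put
$$\eta=1/\ell_0,\qquad c_0=\frac{\gamma\eta}{\ell_0+4/\gamma},\qquad\ell=\min\{r,\ell_0\}.$$
Partition the row and column indices into
$$H=[r-\ell],\qquad L=[r]\setminus H,\qquad I=\{i>r:a_i>1/2\},$$
and the set $W$ of remaining indices. Put $j=|I|$, $F=L\cup I$, $T=T_{[r]}$ and $T'=T_{[r+j]}$. The lists are
$$\mathcal K=\{[r-1],[r]\}\cup\{([r]\setminus J)\cup I:J\subseteq L,\ |J|=j\},$$
$$\mathcal B=\{-T,\pm T'\}\cup\{\pm u_iv_k^\top:i,k\in F\}.$$
If $j>4/\gamma$, omit the last family from $\mathcal B$. Both lengths are then bounded in terms of $\gamma$.

Suppose that (i) and (ii) both fail. Write $\zeta=\|Z\|^2$ and $\zeta_1=\|P_{[r]}Z\|^2$. Constants in $O(\cdot)$ below depend on $\gamma$ but not on $\ell_0$.

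**Step 1: The error is of constant size.** Eckart–Young gives $\|T\|^2\le\zeta$. Since $\Delta_{[r-1]}=\zeta-\|T\|^2-1<-\gamma\zeta$, we obtain
$$\zeta<1/\gamma,\qquad\zeta-\|T\|^2<1,\qquad j\le4\|T\|^2<4/\gamma.\tag{8}$$

Suppose $\zeta\le1/4$. The block of $X_\star$ outside the first $r$ rows and columns is $T+Z-P_{[r]}Z$, and has norm at most $1$. Apply Lemma 4 with a leading block of order $r$ and level $1$. Since $\varphi_1(x)\ge x^2$ on $[0,1]$, we get
$$\zeta_1\ge\|T\|^2+2\langle T,Z\rangle+\zeta-\zeta_1.$$
As (i) fails for $-T$, this gives $\Delta_{[r]}\ge2\langle T,Z\rangle\ge-2c_0\zeta\ge-\gamma\zeta$, a contradiction.

Hence $\zeta>1/4$, and every $B\in\mathcal B$ has norm at most $2\|Z\|$. The failure of (i) now implies
$$|\langle T',Z\rangle|\le\eta,\qquad\|Z_{FF}\|\le\eta.\tag{9}$$
In particular $(X_\star)_{FF}$ is invertible, so $\ell+j\le r$. If $j\ge1$, it follows that $\ell=\ell_0\ge j$.

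**Step 2: Two consequences of the rank constraint.** Put
$$\theta=a_{r-\ell+1}\ge1,\qquad\Phi=\sum_{i\in I}\varphi_\theta(a_i),\qquad Q=(X_\star)_{WW}.$$
Let $x_i$ be the singular values of the block of $X_\star$ on $F\cup W$. Let $g_i$ be those of $(X_\star)_{FF}$, padded with zeros. Interlacing and the pinching inequality for the nuclear norm give
$$x_i\ge g_i,\qquad\sum_i(x_i-g_i)\ge\|Q\|_*.\tag{10}$$
By (9), $g_i\ge1-\eta$ for $i\le\ell$, and $g_{\ell+i}\ge(1-2\eta)a_{r+i}$ for $i\le j$. Concavity then gives $\sum_{i>\ell}\varphi_\theta(g_i)\ge(1-2\eta)\Phi$.

Let $\zeta_0$ be the sum of the squared entries of $Z$ having a row or column index in $H$. By Lemma 4,
$$\zeta\ge\zeta_1\ge\zeta_0\ge\sum_{i>\ell}\varphi_\theta(x_i)\ge(1-2\eta)\Phi.$$
Therefore
$$\Phi=O(1),\qquad\zeta_1\ge\Phi-O(\eta).\tag{11}$$

Next, discard the $FF$ block from $\zeta-\zeta_0$ and use $\langle T',Q\rangle=\|T'\|^2+\langle T',Z\rangle$. This gives
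$$\zeta-\zeta_0\ge\sum_i(x_i^2-g_i^2)-\|T'\|^2-2\eta.$$
For $i\le\ell$, we have $x_i^2-g_i^2\ge2(1-\eta)(x_i-g_i)$. The function $\varphi_\theta(x)+x^2=2\theta x+(x-\theta)_+^2$ has slope at least $2$. Hence, for $i>\ell$,
$$\varphi_\theta(x_i)+x_i^2-g_i^2\ge\varphi_\theta(g_i)+2(x_i-g_i).$$
Summing and using (10), we obtain $\zeta+\|T'\|^2+2\eta\ge(1-2\eta)(\Phi+2\|Q\|_*)$. Thus $\|Q\|_*=O(1)$, and
$$y:=\zeta+\|T'\|^2-\Phi\ge2\|Q\|_*-O(\eta).\tag{12}$$

**Step 3: What the first two queries imply.** Put
$$u=\Phi-\sum_{i\in I}a_i^2=2\sum_{i\in I}a_i(\theta-a_i)\ge0.$$
Both $u$ and $y$ are $O(1)$, and $\|T\|^2=\Phi-u+\|T'\|^2$. The inequality $\Delta_{[r]}<0$ reads $2\zeta_1<y+2\Phi-u$. By (11),
$$y\ge u-O(\eta).\tag{13}$$
The middle inequality of (8) reads $y+u-2\|T'\|^2<1$. Since $\|T'\|_{\rm op}\le1/2$, (9) gives $2\|T'\|^2\le\|Q\|_*+2\eta$. Together with (12), this yields
$$\|Q\|_*\le1-u+O(\eta).\tag{14}$$
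Multiplying (12) and (14), and then using (13), we obtain
$$2\|Q\|^2\le2\|Q\|_*^2\le y(1-u)+O(\eta)\le y-u^2+O(\eta).\tag{15}$$

**Step 4: An exchange succeeds.** By averaging, there is $J\subseteq L$ of size $j$ whose rows and columns in $Z$ have total squared norm at most $2j\zeta/\ell=O(\eta)$. If $j=0$, take $J=\varnothing$. For $K=([r]\setminus J)\cup I$, the complement is $J\cup W$. Hence
$$\zeta-\|P_KZ\|^2\le\|Z_{WW}\|^2+O(\eta)=\|Q\|^2-\|T'\|^2+O(\eta).$$
Since $a_i>1/2$ on $I$, we also have
$$\|T_K\|^2-\|T'\|^2\le j\theta^2=\Phi+\sum_{i\in I}(\theta-a_i)^2\le\Phi+u^2.$$
These two bounds and (15) give
$$\Delta_K\ge y-2\|Q\|^2-u^2-O(\eta)\ge-O(\eta).$$
For large $\ell_0$, the right side is at least $-\gamma/4>-\gamma\zeta$. This contradicts the failure of (ii). ∎

**Proof of Theorem 2 for $\rho=1$.** Set $\gamma=(1-2\delta^2)/2>0$.

**Step 1: Turn margins into directions.** Let $\operatorname{rank}A\le m$, where $m\ge r$, and let $A$ be PSD in the PSD case. Put $m'=\lceil2(48/\gamma)^2\rceil m$. For $K\in\mathcal K$, compute
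$$B_K=\delta^2T_K+\begin{cases}-\operatorname{grad}f(A_K),&|K|=r,\\ [-G(A_K)-T_K]_{m'},&K=[r-1].\end{cases}$$
The second case uses Lemma 1.

Suppose $s\ge m'$, $\nu\le\gamma\|Z\|/16$ and $\Delta_K\ge-\gamma\|Z\|^2$. The last condition implies $\|T_K\|^2\le\frac32\|Z\|^2$. Thus the matrix $N$ in (6) at $A_K$ satisfies $\|N\|_{(s)}\le2\|Z\|$.

The expression following the brace is $P_K(Z+N)$ in the first case and $[Z+N]_{m'}$ in the second. In both cases $\|B_K\|\le4\|Z\|$. Since $\operatorname{rank}Z\le2m$, the truncation changes the inner product with $Z$ by at most
$$\sigma_{m'+1}(Z+N)\|Z\|_*\le3\sqrt{2m/m'}\,\|Z\|^2\le\tfrac\gamma{16}\|Z\|^2.$$
Also $\operatorname{rank}(P_KZ)\le2m\le s$. Therefore
$$\begin{aligned}\langle B_K,Z\rangle&\ge\|P_KZ\|^2-\delta\|Z+T_K\|\|P_KZ\|+\delta^2\langle T_K,Z\rangle-\tfrac\gamma8\|Z\|^2\\&\ge\tfrac12\|P_KZ\|^2-\tfrac{\delta^2}2\big(\|Z\|^2+\|T_K\|^2\big)-\tfrac\gamma8\|Z\|^2\\&=\tfrac14\Delta_K+\tfrac\gamma2\big(\|Z\|^2+\|T_K\|^2\big)-\tfrac\gamma8\|Z\|^2\ \ge\ \tfrac\gamma8\|Z\|^2.\end{aligned}$$
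Put $c_1=\min\{c_0,\gamma/8\}$. By Proposition 2, some $B\in\mathcal B\cup\{B_K:K\in\mathcal K\}$ satisfies
$$\|Z-(c_1/16)B\|^2\le(1-c_1^2/16)\|Z\|^2.\tag{16}$$

**Step 2: Construct a round.** Start from a matrix in $\overline{\mathcal M}$ within $R\ge\varepsilon$ of $X_\star$. Give each node $A$ the children $A+(c_1/16)B$, for all $B$ in the combined list. In the PSD case, project each child onto the PSD cone. This at most doubles its rank and does not increase its error.

By (16), at a depth depending only on $\delta$ the tree contains a node within $\omega R/2$ of $X_\star$. Indeed, until such a node is reached, $\|Z\|\ge\omega\varepsilon/2$, so the condition on $\nu$ holds for large $C$. The rank bound $m$ starts at $r$ and grows by a bounded factor at each level. Hence $s\ge Cr$ also gives $s\ge m'$ throughout.

Apply $\Pi_r$ to all nodes and use Lemma 2. The tree has $O_\delta(1)$ nodes, so a round uses $O_\delta(p)$ Riemannian queries and polynomially many operations. ∎

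**Remark 1 (Size of the constants).** The tree above has bounded size, but the bound is very large near the threshold. Its purpose is to decide tractability. In contrast, iteration (7) has no branching and takes $O(\gamma^{-2}\log(R_0/\varepsilon))$ steps, with $\gamma$ as in Proposition 1.

## 6 Lower Bounds under Every Geometry

Both lower bounds start from $f_0(X)=\frac12\|X-A\|^2$ and move its minimizer to a random point $A+Z$. The modified function is
$$f(X)=f_0(X)+h(X-A).\tag{17}$$
If $\|\nabla^2h\|_{\rm op}\le\delta$ and $\nabla h(Z)=-Z$, then $f$ is globally $\delta$-conditioned with minimizer $A+Z$. The next lemma constructs $h$ while prescribing it where the algorithm is likely to look.

**Lemma 5.** *Let $0<\delta'<\delta$. Let $h_1$ be a compactly supported $C^\infty$ function with $\|\nabla^2h_1\|_{\rm op}\le\delta'$. Given a matrix $Z$ and $b\in\mathbb R$, define*
$$\Gamma_{\delta'}(W)=\frac{\delta'}4\|Z-W\|^2-\frac{\|Z+\nabla h_1(W)\|^2}{4\delta'}-\Big|b-h_1(W)-\tfrac12\langle\nabla h_1(W)-Z,Z-W\rangle\Big|.$$
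*Suppose $\Gamma_{\delta'}(W)\ge a(1+\|W\|^2)$ on a set $\Omega$, for some $a>0$. Then there is a $C^\infty$ function $h$ with $\|\nabla^2h\|_{\rm op}\le\delta$ and $\nabla h(Z)=-Z$ that equals $h_1$ within some fixed positive distance of $\Omega$. If $Z$, $\Omega$ and $h_1$ are invariant under transposition, $h$ can be chosen invariant too.*

**Proof of Lemma 5.** Let $h_2$ be the sum of $h_1$ and an affine function, chosen so that $h_2(Z)=b$ and $\nabla h_2(Z)=-Z$. Prescribe the values and gradients of $h_1$ on the $\eta$-neighborhood of $\Omega$, and those of $h_2$ on the $\eta$-ball about $Z$. The hypothesis keeps $Z$ away from $\Omega$, so the two sets are disjoint for small $\eta$.

Two points in the same set satisfy the condition of Lemma 6, by its necessity part. For the pair $W\in\Omega$ and $Z$, that condition is $\Gamma_{\delta'}(W)\ge0$. Moving both points by at most $\eta$ changes its two sides by $O(\eta(1+\|W\|))$, uniformly in $W$. Thus all pairs satisfy it for small $\eta$. Lemma 6 gives an extension $\tilde h$ with $\delta'$-Lipschitz gradient.

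Let $\psi$ be an even mollifier supported in a ball of radius less than $\eta/2$, and put
$$h=h_1+(\tilde h-h_1)*\psi=\tilde h*\psi+(h_1-h_1*\psi).$$
The difference $\tilde h-h_1$ is zero near $\Omega$ and affine near $Z$. Hence $h=h_1$ within $\eta/2$ of $\Omega$, and $\nabla h(Z)=-Z$. Since $\nabla^2h_1$ is uniformly continuous, the second expression gives $\|\nabla^2h\|_{\rm op}\le\delta$ when the support of $\psi$ is small enough. For the last claim, average $h(W)$ and $h(W^\top)$. ∎

**Proof of Theorem 3.**

**Step 1: Choose the target.** We have
$$\inf_{\rho<t<2\rho}\frac{t(t-1)}{t^2-\rho}\le\delta_c(\rho)^2.$$
For $\rho>1$, the fraction equals $\delta_c(\rho)^2$ at $t=\rho+\sqrt{\rho(\rho-1)}$. For $\rho=1$, let $t\downarrow1$. Fix $\delta_c(\rho)<\delta''<\delta'<\delta$, and fix $t\in(\rho,2\rho)$ for which the fraction is less than $(\delta'')^2$.

Put $n=\lceil tr_\star\rceil$, so that $r<n\le p$ for large $r_\star$. In the leading $n\times n$ block, let $X_\star$ be a uniformly random orthogonal projector of rank $r_\star$, and let $A=\mathbb EX_\star=(r_\star/n)I_n$. Pad both with zeros and set $Z=X_\star-A$. Then
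$$z^2:=\|Z\|^2=r_\star(1-r_\star/n),\qquad\|X-A\|^2\ge d^2:=(n-r)(r_\star/n)^2\quad(X\in\overline{\mathcal M}).$$
Since $r\le\rho r_\star$, our choice of $t$ gives $z^2\le(\delta'')^2(z^2+d^2)$ for large $r_\star$.

**Step 2: Hide the target.** For a small constant $\xi>0$, let
$$\mathcal C_Z=\{W:|\langle W,Z\rangle|\le\xi z\|W\|\},\qquad\Omega=\mathcal C_Z\cap\{\|W\|\ge d\}.$$
Take $h_1=0$ and $b=-z^2/2$. The absolute value in $\Gamma_{\delta'}$ is then $|\langle W,Z\rangle|/2$. For $W\in\Omega$,
$$\Gamma_{\delta'}(W)\ge\tfrac14\big(\delta'-2\xi-(\delta'')^2/\delta'\big)(z^2+\|W\|^2).$$
Fix $\xi<1/2$, depending only on $\delta$ and $\rho$, so that the coefficient is positive. Lemma 5 and (17) give a globally $\delta$-conditioned function $f_Z$ with minimizer $X_\star$. It has the same germ as $f_0$ at every $X\in\overline{\mathcal M}$ with $X-A\in\mathcal C_Z$.

**Step 3: Bound the probability of detection.** Write $X_\star=OPO^\top$, where $P$ is a fixed projector and $O$ is Haar distributed in $SO(n)$. For fixed $W$, the function $O\mapsto\langle W,Z\rangle$ has mean zero and is $2\|W\|$-Lipschitz. By Lemma 7,
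$$\mathbb P(W\notin\mathcal C_Z)\le2\exp\big(-(n-2)\xi^2z^2/96\big)\le2e^{-c'r_\star^2},$$
where $c'>0$ depends only on $\delta$ and $\rho$.

Run the algorithm on $f_0$, with at most $q$ queries. Its query points and output are independent of $Z$. With probability at least $1-2(q+1)e^{-c'r_\star^2}$, they all lie in $A+\mathcal C_Z$. On this event, induction over the queries shows that the run on $f_Z$ with the same random seed is identical. Its output then satisfies
$$\|\widehat X-X_\star\|^2\ge(1-\xi^2)z^2\ge(1-\xi^2)(1-1/t)\|X_\star\|^2.$$
For small $c$, the event has probability at least $0.9$. Averaging gives a fixed $Z$ for which the same bound holds over the seed.

**Step 4: Allow queries of arbitrary rank.** The function $h$ vanishes within some distance $\eta\in(0,d)$ of $\Omega$. Multiply it by a smooth radial cutoff that is $0$ for $\|W\|\le d-\eta/2$ and $1$ for $\|W\|\ge d-\eta/4$. This leaves $f_Z$ unchanged near $\overline{\mathcal M}$, so (4) and (5) still hold for every $s$. The new function has the same germ as $f_0$ at every point of $A+\mathcal C_Z$. Step 3 now applies to arbitrary queries. ∎

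The second construction uses a Schur complement. It vanishes on $\overline{\mathcal M}$, so intrinsic queries cannot detect it, but it has a nonzero normal derivative.

**Proof of Theorem 4(b).**

**Step 1: Add an invisible term.** Let $A=\sum_{i\le r}e_ie_i^\top$, and let $w$ be uniform on the unit sphere of $\operatorname{span}(e_{r+1},\dots,e_p)$. Put
$$Z=e_rw^\top+we_r^\top+ww^\top,\qquad X_\star=A+Z=\sum_{i<r}e_ie_i^\top+(e_r+w)(e_r+w)^\top.$$
Then $X_\star\in\mathcal M$, $\|Z\|^2=3$ and $\|X_\star\|^2=r+3$.

For $\|W\|<1$, let $W_0$ be the leading $r\times r$ block of $W$. Let $y$ and $y'$ consist of the first $r$ entries of $Ww$ and $W^\top w$, respectively. Define
$$S(W)=w^\top Ww-y'^\top(I_r+W_0)^{-1}y.$$
This is a Schur complement in the compression of $A+W$ to $\operatorname{span}(e_1,\dots,e_r,w)$. It therefore vanishes whenever $\operatorname{rank}(A+W)\le r$.

Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Set
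$$h_1(W)=-\lambda\chi(\|W\|)S(W).$$
On $\|W\|\le1/2$ we have $\|(I_r+W_0)^{-1}\|_{\rm op}\le2$. Thus $h_1/\lambda$ and its first two derivatives are bounded by absolute constants. Fix an absolute $\lambda\in(0,1/128]$ with $\|\nabla^2h_1\|_{\rm op}\le1/2$.

**Step 2: Hide the target.** Take $b=-(3+\lambda)/2$. On the subspace $\mathcal N=\{W:Ww=0,\ W^\top w=0\}$ we have
$$h_1(W)=0,\qquad\nabla h_1(W)=-\lambda\chi ww^\top,\qquad\langle W,Z\rangle=0,$$
where $\chi=\chi(\|W\|)$. Consequently,
$$\Gamma_1(W)=\frac{\|W\|^2+2\lambda\chi-\lambda^2\chi^2}4-\frac{\lambda(1-\chi)}2\ge\frac\lambda4(1+\|W\|^2).$$
For the last inequality, use $\chi=1$ when $\|W\|\le1/4$, and $\|W\|^2/8\ge\lambda$ otherwise.

Let $\Omega=\{W:\|Ww\|+\|W^\top w\|\le\xi\|W\|\}$. Each $W\in\Omega$ is within $\xi\|W\|$ of its projection onto $\mathcal N$. For $\delta'\in[1/2,1]$, replacing $W$ by this projection and $\delta'$ by $1$ changes $\Gamma$ by
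$$O\big((\xi+1-\delta')(1+\|W\|^2)\big),$$
with an absolute constant. Hence there are absolute constants $\xi\in(0,1/2]$ and $\delta'\in[1/2,1)$ such that $\Gamma_{\delta'}(W)\ge\frac\lambda8(1+\|W\|^2)$ on $\Omega$.

Apply Lemma 5 with $\delta=\delta_0:=(1+\delta')/2$, and define $f_w$ by (17). It is globally $\delta_0$-conditioned with minimizer $X_\star$. Since $h_1(X-A)=0$ on $\overline{\mathcal M}$, the restrictions of $f_w$ and $f_0$ to $\overline{\mathcal M}$ have the same germ wherever $X-A\in\Omega$.

**Step 3: Bound the probability of detection.** For fixed $W$, both $\|Ww\|$ and $\|W^\top w\|$ are $\|W\|$-Lipschitz in $w$, with means at most $\|W\|/\sqrt{p-r}$. Regard $w$ as a column of a Haar matrix in $SO(p-r)$. Lemma 7 gives $\mathbb P(W\notin\Omega)\le2e^{-c'(p-r)}$ for large $p-r$, with an absolute $c'>0$.

Repeat Step 3 of the preceding proof. For some fixed $w$, with probability at least $0.9$, the runs on $f_0$ and $f_w$ agree and $\widehat W=\widehat X-A$ belongs to $\Omega$. Then $|\langle\widehat W,Z\rangle|\le2\xi\|\widehat W\|$, so $\|\widehat X-X_\star\|^2\ge3-4\xi^2\ge1$. ∎

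In the PSD case, all data in both constructions are invariant under transposition. Lemma 5 therefore gives $f(X)=f(X^\top)$, as required.

**Remark 2 (Effects of the geometry and the rank).** Take $r_\star=1$ and $\delta=\delta_0$. Every intrinsic method on the rank-one manifold needs $\exp(\Omega(p))$ queries, whatever its metric, quotient structure or order. With Euclidean gradients at matrices of rank at most one, $O(\log(R_0/\varepsilon))$ queries suffice. On the rank-two manifold, $O(p\log(R_0/\varepsilon))$ Riemannian queries suffice. Thus one extra unit of rank can achieve what no change of geometry can.

## 7 Conclusion and Discussions

We have located the threshold between polynomial and exponential query complexity for fixed-rank optimization when the gradient vanishes at a low-rank target. It is the same for PSD and general matrices, for every geometry, and for Riemannian and Euclidean derivatives. For exact parameterization it lies strictly beyond the point where spurious SOSPs appear. At larger condition numbers, Riemannian and Euclidean information can differ exponentially.

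Several questions remain. First, we do not decide the critical case $\kappa=\kappa_c(\rho)$, and we have not optimized the constant $\delta_0$ in Theorem 4(b). Second, our restricted assumption has order $s=Cr$, with $C$ growing near the threshold. The threshold for a small fixed ratio $s/r$ may be different. Third, the factor $p$ in Theorem 2 comes from Lemma 1 and may be reducible. Finally, it would be useful to attain $3+2\sqrt2$ on the exactly parameterized manifold with a Riemannian algorithm that does not branch.

## References

[ALM18] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 274, 2018.

[AS22] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

[CCS10] J.-F. Cai, E. J. Candès and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.*, 20, 2010.

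[CZ14] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory*, 60, 2014.

[DG09] M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inform. Theory*, 55, 2009.

[FMV11] U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40, 2011.

[Hac16] W. Hackbusch. New estimates for the recursive low-rank truncation of block-structured matrices. *Numer. Math.*, 132, 2016.

[HLB20] W. Ha, H. Liu and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 30, 2020.

[JMD10] P. Jain, R. Meka and I. S. Dhillon. Guaranteed rank minimization via singular value projection. *NeurIPS*, 2010.

[LB20] H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference*, 9, 2020.

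[LG09] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.*, 19, 2009.

[LKB23] E. Levin, J. Kileel and N. Boumal. Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy. *Math. Program.*, 199, 2023.

[LLZ21a] Y. Luo, X. Li and A. R. Zhang. On geometric connections of embedded and quotient geometries in Riemannian fixed-rank matrix optimization. arXiv:2110.12121, 2021.

[LLZ21b] Y. Luo, X. Li and A. R. Zhang. Nonconvex factorization and manifold formulations are almost equivalent in low-rank matrix optimization. arXiv:2108.01772, 2021.

[Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[NY83] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[SL18] J. Shen and P. Li. A tight bound of hard thresholding. *J. Mach. Learn. Res.*, 18, 2018.

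[TAG24] Y. Traonmilin, J.-F. Aujol and A. Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607, 2024.

[Van13] B. Vandereycken. Low-rank matrix completion by Riemannian optimization. *SIAM J. Optim.*, 23, 2013.

[Wel73] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 8, 1973.

[Zha22] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

[Zha26] R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

## Appendix A Additional Lemmas

**Lemma 6** ([Wel73, LG09]; see also [ALM18]). *Let $E$ be a subset of a Euclidean space and let $\delta>0$. Prescribed values $h(x)$ and gradients $g(x)$, for $x\in E$, extend to a function on the whole space with $\delta$-Lipschitz gradient if and only if, for all $x,y\in E$,*
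$$\Big|h(y)-h(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\Big|\le\frac\delta4\|y-x\|^2-\frac1{4\delta}\|g(y)-g(x)\|^2.$$

**Lemma 7** ([Mec19, Theorem 5.17]). *Let $O$ be Haar distributed in $SO(n)$, with $n\ge3$. If $F$ is $L$-Lipschitz in the Frobenius norm, then for all $t>0$,*
$$\mathbb P\big(F(O)\ge\mathbb EF(O)+t\big)\le\exp\big(-(n-2)t^2/(24L^2)\big).$$

**Lemma 8.** *If $\operatorname{rank}X_\star\le r_\star$ and $\|N\|_{\rm op}\le\lambda$, then for every $B$,*
$$\|\mathcal S_\lambda(X_\star+B+N)-X_\star\|\le\|B\|+3\lambda\sqrt{r_\star}.$$

**Proof of Lemma 8.** Let $X_\star=U\Sigma V^\top$ be a compact SVD, and put $N'=(I-UU^\top)N(I-VV^\top)$. Then $\mathcal S_\lambda(X_\star+\lambda UV^\top+N')=X_\star$. The map $\mathcal S_\lambda$ is the proximal map of $\lambda\|\cdot\|_*$ [CCS10, Theorem 2.1], so it is nonexpansive. The claim follows from $\|\lambda UV^\top\|\le\lambda\sqrt{r_\star}$ and $\|N-N'\|\le2\lambda\sqrt{r_\star}$. ∎
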